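# The Complexity of Simulation-Only Inference for Stable Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) applies to expressive probabilistic programs because it only has to run them. Lundén, Borgström, and Broman gave conditions under which it is correct wherever resampling occurs. They asked how to choose the resampling locations, and proposed studying look-ahead. We characterize, in the worst case, when inference by simulation is efficient. Our programs consist of $n$ black-box statements with a fixed dependency graph, and are *stable*: they satisfy a strong mixing and second-moment condition with constant $\kappa$. We prove four results.

1. The best resample placement can need exponentially many particles, even for a linear recursion.
2. An automatic look-ahead gives an unbiased SMC algorithm that, at fixed accuracy, takes time $(2n\kappa)^{O(p+1)}$ on graphs of bounded degree, bounded treewidth, and pathwidth $p$. This is at most quasi-polynomial.
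3. For large $\kappa$ and worst-case edge directions, no simulation-only algorithm improves the order of this exponent.
4. Over any class of graphs, with edge directions unrestricted, simulation-only inference is polynomial in $n$ and $\kappa$ if and only if the class has bounded cutwidth.

The lower bounds need no complexity-theoretic assumption.

**Keywords:** Probabilistic Programming · Sequential Monte Carlo · Look-Ahead · Query Complexity · Graph Width

## 1 Introduction

A fragment of a probabilistic program may recurse, branch, and draw an unbounded number of random values. The density of its result is then usually unavailable. Probabilistic programming languages (PPLs) therefore rely on algorithms that only *simulate* code, such as the bootstrap particle filter (BPF), the basic form of sequential Monte Carlo (SMC).

Lundén, Borgström, and Broman [16] separated the `resample` construct from `weight`, and gave conditions under which every placement of `resample` is correct. They left two questions about efficiency open: whether placements can be chosen optimally, and how look-ahead can be used in general-purpose PPLs. Both are part of a larger problem: *for which programs can inference by simulation be efficient?*

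For time series with strongly mixing transitions, the BPF is known to have polynomial cost [4]. Recursive programs, however, produce trees, ladders, and other dependency graphs. Exact inference on graphs is governed by treewidth [5], but needs explicit probabilities. Recent guarantees for guided SMC and backtracking [9, 22] assume that a good look-ahead function is supplied. In this paper we construct the look-ahead from the simulators themselves, and show that it gives a polynomial algorithm on every class of graphs that admits one.

We start with two examples in Section 2. Section 3 defines our setting: a fixed dependency graph of $n$ statements, each of which is an arbitrary probabilistic term satisfying a stability condition with constant $\kappa$. Section 4 then studies placements.

**(i)** For bounded degree and $\kappa\ge2$, the best placement needs $\kappa^{\Theta(d)}$ particles in the worst case, up to a factor $O(n)$. Here $d$ is the largest number of dependencies pending at any point of the evaluation (Theorem 1). A linear recursion can have $d\ge n/2$.

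Section 5 contains the main construction. It cuts a few dependencies, runs a simpler part of the remaining program by an inner SMC algorithm, and uses the result as look-ahead. The difficulty is to bound the depth of this nesting for arbitrary edge directions.

**(ii)** We give an SMC algorithm with an unbiased evidence estimate. On graphs of bounded degree, bounded treewidth, and pathwidth $p$, it has nesting depth $O(p+1)$ and, at fixed accuracy, cost $(2n\kappa)^{O(p+1)}$ (Theorems 2 and 3).

Section 6 proves lower bounds for all algorithms that use statements as black boxes. This includes Markov chain Monte Carlo (MCMC) on traces.

**(iii)** For the same graphs, with $p\ge2$, integer $\kappa\ge n^4$, and suitable edge directions, every such algorithm needs $\kappa^{\Omega(p)}$ calls, up to a constant factor (Theorem 4 and Corollary 2). This holds for estimating the evidence and for sampling the posterior.

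Section 7 combines these results.

**(iv)** For any class of graphs, with edge directions unrestricted, simulation-only inference for stable programs is polynomial in $n$ and $\kappa$ if and only if the class has bounded cutwidth (Theorem 5).

In particular, the lack of densities costs at most a polynomial factor on chains, but a superpolynomial factor on binary trees. Lemmas marked † are proved in the appendix.

## 2 Two Motivating Examples

In the first example, an object makes an outward trip and returns along the same route.

```
let rec trip k x =
  if k = 0 then turn x
  else let x' = out x in
       let y  = trip (k-1) x' in
       back x' y
```

The functions `out`, `turn`, and `back` are simulators that may call `weight`. For instance, `back` may condition on a measured offset between the outward and the return position. The dependency graph is a directed path $x_1,\dots,x_k,\mathit{turn},y_k,\dots,y_1$, with additional edges $x_i\to y_i$.

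All the $x_i$ are drawn before any call to `back`. Resampling can therefore not use those observations until it is too late, and we show that no placement repairs this.

There is, however, a cheap way to judge a prefix $x_1,\dots,x_i$. Pretend that the recursive call has returned a fixed default value, and run only the pending statements $y_i,\dots,y_1$. They form a chain, so an inner particle filter can estimate their evidence. Only the two edges into and out of the recursive call have been ignored. For stable programs this suffices to guide an outer filter at polynomial cost.

The second example is a traversal of an observed phylogenetic tree, with one simulation per branch [16, 23]. When lineages inherit a hidden state, such as a speciation rate, the dependency graph is the tree itself, directed away from the root. Here we show that the BPF with the right traversal order is already close to the best possible algorithm for large $\kappa$.

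## 3 Programs and Their Dependency Graphs

This section defines the programs, the stability condition, and the algorithms that we compare.

### 3.1 Programs

**Definition 1.** A *program* consists of a directed acyclic graph $G$ on $n$ vertices, called *statements*, and a measurable space $X_v$ and a probabilistic term for each statement $v$. The term reads the tuple $a$ of values of the parents of $v$. It terminates almost surely with a value $x\in X_v$ and an accumulated weight $w\ge0$. We write
$$Q_v(a,A)=\mathbb E\big[w\,\mathbf 1\{x\in A\}\mid a\big].$$
The *target measure*, the *evidence*, and the *posterior* are
$$\gamma(dx)=\prod_v Q_v(x_{\mathrm{pa}(v)},dx_v),\qquad Z=\gamma(1),\qquad \pi=\gamma/Z .$$

The product is taken in a topological order, which we call an *evaluation order*. By Tonelli's theorem, the choice of order does not affect $\gamma$.

A statement may be any almost surely terminating term of the calculus in [16], with unbounded recursion and any number of calls to `weight`. Only the graph between statements is fixed. Thus statements play the role of the aligned parts of a program in the sense of [17].

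### 3.2 Stability

**Definition 2.** Let $\kappa\ge1$. A program is *$\kappa$-stable* if, for every statement $v$ and all inputs $a,a'$, we have $0<Q_v(a,X_v)<\infty$ and
$$Q_v(a,\cdot)\le\kappa\,Q_v(a',\cdot),\tag{S1}$$
$$\mathbb E[w^2\mid a]\le\kappa\,\mathbb E[w\mid a]^2.\tag{S2}$$

Condition (S1) is the usual strong mixing assumption of SMC theory [4]. It holds, for example, if the statement adds Laplace noise to a bounded function of its inputs and then weights by a function of the result. Condition (S2) allows weights that are zero or unbounded. Stable programs have $0<Z<\infty$.

Some such assumption is necessary. Without one, two statements can hide almost all the evidence behind an arbitrarily rare value.

### 3.3 Simulation-Only Inference

A *simulation-only* algorithm is given $G$, $\kappa$, and the spaces $X_v$. It may *call* any statement on any inputs, and sees the resulting value and weight. It may also choose the trace, that is, the uniform random numbers that the call consumes. It has no other access to the statements.

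Calls and arithmetic operations take unit time, and bounds on their number are worst-case. Our own algorithms use only fresh random traces, and inputs returned by earlier calls.

**Definition 3.** Let $0<\varepsilon\le1$. An algorithm that returns $\hat Z\ge0$ and an assignment $\hat X$ is *$\varepsilon$-accurate* if, for all measurable $\varphi\ge0$,
$$\mathbb E[\hat Z\varphi(\hat X)]=\gamma(\varphi),\qquad\text{and}\qquad \mathbb E|\hat Z/Z-1|\le\varepsilon .$$

In that case $\hat Z$ is unbiased. The law of $\hat X$ is also within total variation distance $\varepsilon$ of $\pi$, because $\mathbb E\varphi(\hat X)-\pi(\varphi)=\mathbb E[(1-\hat Z/Z)\varphi(\hat X)]$.

Our lower bounds apply under a weaker requirement.

**Definition 4.** An algorithm is *coarsely correct* on a set of programs if at least one of the following holds.

- On each program in the set, it estimates $Z$ to relative error $1/3$ with probability at least $2/3$.
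- On each program in the set, it samples within total variation distance $1/8$ of $\pi$.

A $1/9$-accurate algorithm does both.

### 3.4 Preliminaries: Graph Width

Degree, connectivity, and width always refer to the underlying undirected graph.

A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* is the least width of a tree decomposition, and the *pathwidth* is the least width when the tree is a path. The *cutwidth* is the least $c$ such that the vertices can be arranged on a line with at most $c$ edges crossing each gap.

Let $T_h$ be the complete binary tree with $h$ edges on each root-to-leaf path. We use the following known results.

**Lemma 1.** Consider a graph with maximum degree $\Delta$, treewidth $t$, pathwidth $p$, and cutwidth $c$.

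1. $t\le p\le c\le\Delta p$ and $\Delta\le2c$ (see [7]).
2. For each $h$, if $p$ is large enough in terms of $h$, the graph contains a subdivision of $T_h$ [21].
3. If $h$ is the largest height of such a subdivision, then $p\le(t+1)h+1$ [10, Theorem 1.1]. In particular, $p\le(t+1)\log_2n+1$.
4. For bounded $t$, an optimal tree decomposition and the pathwidth can be computed in polynomial time [1, 2].

Recursion naturally produces bounded treewidth. Suppose the call tree does not depend on random draws, and random values are passed only as arguments and results. Suppose also that each activation handles a bounded number of random values, and that each value is read a bounded number of times. Taking the values handled by each activation as a bag gives a tree decomposition. Both treewidth and degree are then bounded.

## 4 SMC and the Limits of Resample Placement

We first define parts of a program, then analyze SMC with a given look-ahead, and finally consider SMC without one.

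### 4.1 Fragments

**Definition 5.** A *fragment* is a subgraph $H$ of $G$ together with a *binding*. The binding assigns a fixed input value to each edge of $G$ that enters a vertex of $H$ but is not an edge of $H$.

A fragment of a $\kappa$-stable program is itself a $\kappa$-stable program. The empty fragment has evidence 1, and evidence is multiplicative over disjoint unions.

**Lemma 2.** Suppose two fragments have the same vertices, and differ in the presence or the bound value of at most $m$ edges. Then their evidences differ by a factor of at most $\kappa^m$.

*Proof.* Write both evidences as iterated integrals in a topological order of $G$. At most $m$ kernels differ. By (S1), each of them is at most $\kappa$ times its counterpart, whatever the earlier values are. ∎

### 4.2 Algorithm

Fix a fragment with target measure $\gamma$, evidence $Z$, and evaluation order $v_1,\dots,v_N$. Let $f_i(x_{1:i})$ be the evidence of the statements $v_{i+1},\dots,v_N$ given the first $i$ values. Thus $f_0=Z$ and $f_N=1$.

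A *look-ahead* is a rule that draws a number $\psi_i>0$ given $x_{1:i}$, using fresh randomness, with $\psi_0=\psi_N=1$.

> **Algorithm 1** (SMC with look-ahead). Start with $J$ empty particles and $\hat Z=1$. For $i=1,\dots,N$:
>
> 1. **Mutation.** For each particle, call $v_i$ to obtain $(x_i,w)$.
> 2. **Look-ahead.** For each particle, draw $\psi_i$ and store it.
> 3. **Correction.** Give each particle the weight $w\psi_i/\psi_{i-1}$. Multiply $\hat Z$ by the mean weight. If $\hat Z=0$, return $0$ and an arbitrary assignment.
> 4. **Selection.** Draw $J$ particles independently, with probabilities proportional to the weights.
>
> Return $\hat Z$ and the values $\hat X$ of the first particle.

This is the BPF of [16] after inserting `weight`$(\psi_i/\psi_{i-1})$ and `resample` after each statement. The next lemma is a version of standard variance bounds [4] that allows a random look-ahead.

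**Lemma 3.**† Algorithm 1 satisfies $\mathbb E[\hat Z\varphi(\hat X)]=\gamma(\varphi)$ for every look-ahead. Suppose further that the program is $\kappa$-stable, that each statement has at most $\Delta$ children, and that there are constants $a_i>0$ and $A$ such that $a_i\le f_i/\psi_i\le Aa_i$ always holds. Then
$$\mathbb E[\hat Z^2]\le Z^2\big(1+A\kappa^{2\Delta+1}/J\big)^N .$$

### 4.3 The Best Placement

A *placement* tells each execution where to pause. We allow any rule that depends on the execution's own history and pauses a bounded number of times, possibly inside statements. In each round, the BPF runs every particle to its next pause or to the end, and then resamples. Particles that finished in an earlier round have weight 1, as in [16].

**Definition 6.** The *pressure* of an evaluation order is the largest number of edges from a prefix of the order to the remaining statements.

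**Theorem 1.** Let $G$ have maximum degree $\Delta\ge1$, and fix an evaluation order of pressure $d$.

1. For every $\kappa$-stable program on $G$, the BPF that resamples after each statement is $\varepsilon$-accurate when $J\ge2n\kappa^{d+2\Delta+1}/\varepsilon^2$.
2. There is a $\kappa$-stable program on $G$ such that, for every placement,
$$\mathbb P(\hat Z\ge Z/2)\le(J+2)\,\cosh\!\big(\tfrac14\ln\kappa\big)^{-d/\Delta}.$$

*Proof.* For part 1, Lemma 2 shows that each $f_i$ varies by a factor of at most $\kappa^d$. Apply Lemma 3 with $\psi_i=1$ and $A=\kappa^d$. The variance of $\hat Z/Z$ is at most $e^{\varepsilon^2/2}-1\le\varepsilon^2$.

For part 2, take a prefix with $d$ outgoing edges. By König's theorem, these edges contain a matching $u_j\to v_j$ of size $\mu\ge d/\Delta$. Let $u_j$ return a bit that is 1 with probability $q=1/(1+\sqrt\kappa)$. Let $v_j$ apply the weight $\kappa$ if this bit is 1. All other weights are 1 and all other values are constant. This program is $\kappa$-stable.

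Under the posterior, the bits are independent and equal 1 with probability $1-q$. Let $E$ be the event that at least half of them are 1, and set
$$\beta=2\sqrt{q(1-q)}=1/\cosh(\tfrac14\ln\kappa).$$
Each bit string in $E$ has prior probability at most $(q(1-q))^{\mu/2}$. So $E$ has prior probability at most $\beta^\mu$. Symmetrically, $\pi(E^c)\le\beta^\mu$.

For each particle, let $\phi$ be the prior probability of $E$ given its history, and let $\Phi$ be the sum of $\phi$ over the particles. Initially $\Phi\le J\beta^\mu$. Mutation preserves the conditional expectation of $\Phi$.

Consider a selection step with $\Phi<1$. A particle that has met a weight other than 1 has drawn all its bits, so its $\phi$ is 0 or 1, and hence 0. Every particle with $\phi>0$ therefore has weight 1. All weights are at least 1, so such a particle has at most one offspring in expectation.

It follows that $\Phi$, stopped when it first reaches 1 or more, is a nonnegative supermartingale. By the maximal inequality, $\mathbb P(\hat X\in E)\le J\beta^\mu$.

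Finally, the unbiasedness argument of Lemma 3 applies with rounds in place of statements. It gives $\mathbb E[\hat Z\,\mathbf 1\{\hat X\notin E\}]\le Z\beta^\mu$. By Markov's inequality, $\mathbb P(\hat Z\ge Z/2,\ \hat X\notin E)\le2\beta^\mu$. Adding the two bounds proves the claim. ∎

For bounded degree and $\kappa\ge2$, resampling after each statement thus has the optimal order of exponent in the worst case. Further progress has to come from the evaluation order or from look-ahead.

## 5 Automatic Look-Ahead

Section 5.1 reduces the construction of a look-ahead to a problem about graphs. Section 5.2 solves that problem.

### 5.1 Look-Ahead Depth

Fix a *default value* in each $X_v$, for instance by running the program once and ignoring the weights. To *cut* an edge is to remove it and bind it to the default value of its source. Everything below holds for any choice of defaults.

**Definition 7.** Let $m\ge0$. The empty graph has *$m$-depth* 0. A directed acyclic graph $H$ has $m$-depth at most $r\ge1$ if it has a topological order with the following property. For every nonempty prefix $P$, there are a vertex set $S\supseteq P$ and a set $F$ of at most $m$ edges such that

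1. $F$ contains every edge of $H$ between $S$ and its complement, in either direction; and
2. the graph $L=(H-F)[S\setminus P]$ has $m$-depth at most $r-1$.

Consider a fragment on $H$, and write $P_i,S_i,F_i,L_i$ for these objects at the $i$th prefix. Given $x_{1:i}$, we make $L_i$ into a fragment. Edges in $F_i$ are cut, the other edges from $P_i$ are bound to $x_{1:i}$, and the binding of $H$ is retained. Let $\lambda_i(x_{1:i})$ be the evidence of this fragment.

**Lemma 4.** There is a constant $c_i>0$ such that $\kappa^{-m}c_i\lambda_i\le f_i\le\kappa^mc_i\lambda_i$ for all $x_{1:i}$.

*Proof.* In the fragment that defines $f_i$, cut the edges of $F_i$. By Lemma 2, this changes the evidence by a factor of at most $\kappa^m$. The result is the disjoint union of $L_i$ and a fragment on the complement of $S_i$. The latter does not depend on $x_{1:i}$, because all its edges from $S_i$ are cut. Let $c_i$ be its evidence. ∎

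The constant $c_i$ is the same for all particles, so it never has to be computed.

> **Algorithm 2** (recursive look-ahead, accuracy $\varepsilon$). If the fragment is empty, return $\hat Z=1$. Otherwise, set
> $$J=\lceil32\,n\,\kappa^{2m+2\Delta+1}/\varepsilon^2\rceil,$$
> and let $M$ be the least odd integer with $M\ge8\ln(4nJ/\varepsilon)$. Run Algorithm 1 in the order given by Definition 7.
>
> To draw $\psi_i$, run Algorithm 2 independently $M$ times on the fragment $L_i$, with accuracy $1/8$. Take the median of the evidence estimates. If the median is 0, take 1.

**Theorem 2.** Consider a $\kappa$-stable program with $n$ statements and maximum degree at most $\Delta$. On any fragment of $m$-depth at most $r$, Algorithm 2 is $\varepsilon$-accurate. It makes at most
$$\varepsilon^{-2}\ln(2/\varepsilon)\,\big(2n\kappa^{m+\Delta+1}\big)^{O(r)}$$
calls, with an absolute constant in the exponent.

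*Proof.* We use induction on $r$, the case $r=0$ being trivial. The graph $L_N$ is empty, so $\psi_N=1$. The first requirement of Definition 3 then follows from Lemma 3.

By induction and Markov's inequality, each inner estimate lies in $[\lambda_i/2,2\lambda_i]$ with probability at least $3/4$. By Hoeffding's inequality, the median lies outside this interval with probability at most $e^{-M/8}$.

Consider an idealized run that clips each median to this interval, and let $\hat Z^\circ$ be its estimate. There are at most $nJ$ medians. So the two runs can be coupled with
$$\mathbb P(\hat Z\ne\hat Z^\circ)\le nJe^{-M/8}\le\varepsilon/4 .$$

By Lemma 4, the idealized run satisfies the hypothesis of Lemma 3 with $A=4\kappa^{2m}$. The variance of $\hat Z^\circ/Z$ is therefore at most $e^{\varepsilon^2/8}-1\le\varepsilon^2/4$. Both $\hat Z$ and $\hat Z^\circ$ are nonnegative and have mean $Z$. Hence
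$$\begin{aligned}\mathbb E|\hat Z/Z-1|&=2\,\mathbb E(1-\hat Z/Z)_+\\&\le2\,\mathbb E(1-\hat Z^\circ/Z)_++2\,\mathbb P(\hat Z\ne\hat Z^\circ)\\&\le\mathbb E|\hat Z^\circ/Z-1|+\varepsilon/2\ \le\ \varepsilon .\end{aligned}$$

The number of calls satisfies $C_0=0$ and $C_r(\varepsilon)\le nJ\big(1+MC_{r-1}(1/8)\big)$, which gives the stated bound. ∎

Errors do not accumulate with the nesting depth. Each level turns a look-ahead that may be wrong by a factor $2\kappa^m$ into an accurate estimate.

**Corollary 1.** Fix $\kappa>1$, and consider the graph of `trip` with $n=2k+1$ statements. For some $\kappa$-stable program on it, the BPF needs $2^{\Omega(n)}$ particles to achieve $\mathbb P(\hat Z\ge Z/2)\ge1/2$, whatever the evaluation order and placement. Algorithm 2 has cost polynomial in $n$, $\kappa$, and $1/\varepsilon$ for all $\kappa$-stable programs on it.

*Proof.* The evaluation order is unique and has pressure $k+1$, and the degree is at most 3. Apply Theorem 1.

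For a prefix $x_1,\dots,x_i$, take $S=\{x_1,y_1,\dots,x_i,y_i\}$ and cut its two boundary edges. For later prefixes, let $S$ contain every vertex and let $F$ be empty. In each case $L$ is a directed path or empty. A directed path has 2-depth 1, by taking $S=P$. So the graph has 2-depth at most 2, and Theorem 2 applies. ∎

### 5.2 Bounding the Depth

We begin with two observations. A disjoint union of graphs of $m$-depth at most $r$ has $m$-depth at most $r$: concatenate their orders, and include the completed graphs in $S$. In particular, an edgeless graph has $m$-depth at most 1.

A *block sequence* is a partition of the vertices into an ordered list of blocks, which may be empty. A *gap* lies between two consecutive blocks. The sequence has *load* at most $c$ if at most $c$ edges cross each gap. An *interval* is a set of consecutive blocks.

Our plan is to look ahead only in intervals where the prefix has already used up an edge in every gap. This reduces the load by one. The ends of each interval must be cut, so we need an order that keeps the number of intervals bounded.

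**Lemma 5.**† Let a directed acyclic graph $H$ have a block sequence of load at most $c\ge1$. Then $H$ has a topological order with the following property. For every prefix $P$, the blocks meeting $P$ are covered by at most $2c+2$ intervals, and each gap inside these intervals is crossed by at most $c-1$ edges of $H-P$. The order can be found in polynomial time.

**Lemma 6.** Let $H$ have a block sequence of load at most $c$, and let $m\ge4c(c+1)$. If every subgraph of $H$ inside a single block has $m$-depth at most $r$, then $H$ has $m$-depth at most $r+c$.

*Proof.* We use induction on $c$. If $c=0$, then $H$ is the disjoint union of its blocks.

Otherwise, use the order from Lemma 5. For a prefix $P$, let $S$ be the union of the blocks in its intervals. Let $F$ consist of all edges crossing a gap at either end of one of the intervals. Then $|F|\le2c(2c+2)\le m$, and $F$ contains every edge between $S$ and its complement.

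Each edge of $L=(H-F)[S\setminus P]$ stays within one interval and belongs to $H-P$. So the block sequence restricted to $L$ has load at most $c-1$. By induction, $L$ has $m$-depth at most $r+c-1$. ∎

With single vertices as blocks, this already shows that graphs of cutwidth $c$ have $4c(c+1)$-depth at most $c+1$. To obtain the right exponent for all graphs of bounded treewidth, we need a decomposition whose load does not depend on the pathwidth.

**Lemma 7.**† Let $H$ be connected, with degree at most $\Delta$, treewidth at most $t$, and pathwidth $p\ge1$. Then $H$ has a block sequence of load at most $(t+1)\Delta$ in which each block has pathwidth at most $p-1$ after deleting at most $2(t+1)^2$ vertices. For fixed $t$, the blocks and the deleted vertices can be found in polynomial time.

**Theorem 3.** Fix $\Delta$ and $t$. Consider $\kappa$-stable programs whose graph has $n$ vertices, degree at most $\Delta$, treewidth at most $t$, and pathwidth $p$. There is an $\varepsilon$-accurate simulation-only algorithm for them with running time
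$$\varepsilon^{-2}\ln(2/\varepsilon)\,(2n\kappa)^{O(p+1)} .$$
In particular, the exponent is $O(\log 2n)$. The implied constants depend only on $\Delta$ and $t$.

*Proof.* Set $c=(t+1)\Delta$ and $m=4c(c+1)$. We show by induction on $p$ that every subgraph $H$ of pathwidth at most $p$ has $m$-depth at most $1+p(c+1)$.

For $p=0$, the graph is edgeless. For $p\ge1$, we may assume that $H$ is connected and has pathwidth exactly $p$. Take the block sequence from Lemma 7.

Let $H'$ be a subgraph inside one block. Give it any topological order. For every prefix, let $S=V(H')$, and let $F$ be the set of edges of $H'$ at the deleted vertices of that block. Then $|F|\le2(t+1)^2\Delta\le m$, and $H'-F$ has pathwidth at most $p-1$. By induction, $H'$ has $m$-depth at most $2+(p-1)(c+1)$. By Lemma 6, $H$ has $m$-depth at most
$$2+(p-1)(c+1)+c=1+p(c+1).$$

Theorem 2 now bounds the number of calls. The argument is constructive. Each recursive invocation inherits the blocks and deleted vertices used to bound its depth, and applies Lemmas 5 and 7 as above. This costs polynomial time per invocation. The last claim follows from Lemma 1(3). ∎

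## 6 Lower Bounds for All Simulation-Only Algorithms

We now show that the growth of the exponent is unavoidable. The idea is to hide one bit of information behind a rare event at each branching of a tree. The two subtrees multiply their evidences, which compensates for the rarity, so the bit has a large effect on $Z$. An algorithm can detect the bit only if the rare events occur along a whole path.

**Theorem 4.** Let $\kappa$ be an integer, and let $G$ be a directed acyclic graph. Suppose a simulation-only algorithm makes at most $T$ calls and is coarsely correct on all $\kappa$-stable programs on $G$ with finite value spaces.

1. Suppose $G$ contains a subdivision of $T_h$ with $h\ge1$, directed away from its root, in which each edge of $T_h$ becomes a path of at most $\ell$ edges. If $\kappa\ge2(\ell+1)^2$, then
$$T\ge\frac16\left(\frac{\kappa}{(\ell+1)^2}\right)^{h}.$$
2. If some vertex has $\Delta\ge1$ children and $\kappa\ge4$, then $T\ge\kappa^{\Delta-1}/6$.

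*Proof.* We prove part 1 in five steps. Statements outside the tree return a constant with weight 1, and inputs along edges outside the tree are ignored. Set $\alpha=(\ell+1)^2/\kappa\le1/2$.

*Step 1: the programs.* Each value produced by a non-leaf vertex has a hidden *type* in $\{0,1\}$. Given an input of type $\theta$, such a vertex $v$ has weight 1 and returns type 1 with the probability $P_v(\theta)$ below.

| vertex $v$ | $P_v(1)$ | $P_v(0)$ |
|---|---|---|
| two children | $\alpha$ | $\alpha/\kappa$ |
| one child | $\kappa/(\kappa+1)$ | $1/(\kappa+1)$ |

A leaf returns a constant with weight $\kappa^\theta$.

The root first draws a fair bit $e$, which it includes openly in its value and which its children ignore. We treat $e$ as the input of the root. There are three programs, indexed by $\omega\in\{0,1,\bot\}$. In program $\omega$, the bit $e$ has type 1 if $e=\omega$, and type 0 otherwise.

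Given its type, an output will be uniform on a fixed set of names. The table then gives (S1). Condition (S2) holds because weights are determined by inputs.

*Step 2: a correct algorithm distinguishes the programs.* Let $E_v(\theta)$ be the evidence of the subtree at $v$ on an input of type $\theta$, and put $r_v=E_v(0)/E_v(1)$. At a leaf, $r_v=1/\kappa$. At other vertices, let $\rho$ be the product of $r_u$ over the children $u$. Then
$$r_v=\frac{P_v(0)+(1-P_v(0))\rho}{P_v(1)+(1-P_v(1))\rho}\le\frac1\kappa+\frac{1-P_v(0)}{P_v(1)}\,\rho .$$

At a vertex with one child, this says $r_v\le1/\kappa+\rho$. We claim that $r_v\le2/\kappa$ at vertices with two children. By induction from the leaves, each child $u$ of such a vertex has $r_u\le(\ell+1)/\kappa$. So $\rho\le\alpha/\kappa$, which proves the claim.

Since $\kappa\ge8$, the root satisfies $E(1)\ge4E(0)$. Consequently, for $\omega\in\{0,1\}$,
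$$Z_\omega\ge\tfrac52Z_\bot,\qquad \pi_\omega(e=\omega)\ge\tfrac45 .$$
A correct estimator must therefore have output laws at total variation distance at least $1/3$ under programs $\bot$ and $1$. A correct sampler must have output laws at distance at least $3/5-2/8>1/3$ under programs $0$ and $1$. In both cases there is an $\omega\in\{0,1\}$ such that

$$\text{the output laws under }\omega\text{ and }\bot\text{ are at distance at least }1/6.\tag{$*$}$$

This remains true after averaging over the random implementations defined next.

*Step 3: hiding the types.* Let $D=\kappa^2(\kappa+1)$, so that every $DP_v(\theta)$ is an integer. Let $R$ be large, and write $[R]=\{1,\dots,R\}$. For each non-leaf $v$ and each input $a$, choose independent uniformly random bijections
$$\sigma_v:\{0,1\}\times[R]\to[2R],\qquad \tau_{v,a}:[DR]\to[D]\times[R].$$
The names at $v$ are the elements of $[2R]$, and $\sigma_v(\theta,z)$ has type $\theta$.

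On an input $a$ of type $\theta$, statement $v$ converts one uniform number from its trace into a cell $j\in[DR]$. It computes $(\xi,z)=\tau_{v,a}(j)$ and returns the name
$$\sigma_v\big(\mathbf 1\{\xi\le DP_v(\theta)\},\,z\big).$$
For every choice of bijections, this implements Step 1 exactly.

*Step 4: an ideal experiment.* Say that a name at $v$ has been *seen* if $v$ has returned it or the algorithm has passed it to a child of $v$. The ideal experiment works as follows.

- A call with a new triple $(v,a,j)$ draws an independent uniform $\xi\in[D]$. It returns a uniformly random unseen name, which gets the type $\mathbf 1\{\xi\le DP_v(\theta)\}$.
- An unseen name supplied by the algorithm gets an independent fair type.
- Repeated calls repeat their answers.

In the real experiment, reveal the bijections only where they are used. At most $T$ values of each are ever revealed. A new pair $(\xi,z)$ is thus within distance $O(T/R)$ of uniform, and so is the type of a supplied unseen name. With probability $1-O(T/R)$, the new $z$ differs from all second components revealed for $\sigma_v$, and then the returned name is uniform among the unseen names.

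Summing over calls, the two experiments are at distance $O(T^2/R)$, uniformly over algorithms. This tends to 0 as $R\to\infty$.

*Step 5: coupling.* In the ideal experiment, only the weights returned by leaves reveal anything about types. Run the algorithm on program $\bot$. Condition on its own randomness and on the entire run, including all types. The run depends on each $\xi$ only through the type that it produced. So the $\xi$'s remain independent, and each is uniform on the values consistent with that type.

Replay the same calls on program $\omega$, with the same $\xi$'s, the same names, and the same types for supplied unseen names. Since $P_v(0)\le P_v(1)$, types can only change from 0 to 1.

A leaf call changes its answer only if its input comes from a chain of calls that starts at the root and changes type at every step. This chain contains $h$ calls at vertices with two children. Under $\bot$, each of them had input type 0 and output type 0, so its $\xi$ exceeds $D\alpha/\kappa$. To change type it needs $\xi\le D\alpha$, which has conditional probability at most $\alpha$.

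Each leaf call therefore changes with probability at most $\alpha^h$. If none changes, the replay is the actual run on program $\omega$ and has the same output. The two output laws are thus at distance at most $T\alpha^h$. Together with $(*)$ and Step 4, this gives $T\alpha^h\ge1/6$.

For part 2, let the given vertex ignore its inputs and draw a fair bit $e$ and one of $\kappa^{\Delta-1}$ equally likely cells. It returns $(e,1)$ if $e=\omega$ and the cell is a secret one, and $(e,0)$ otherwise. Each child applies the weight $\kappa$ if the second component is 1. All other weights are 1, and the program is $\kappa$-stable.

Now $E(0)=1$ and $E(1)=1+(\kappa^\Delta-1)/\kappa^{\Delta-1}\ge4$, so $(*)$ holds again. Choose the secret cell uniformly. A run on program $\bot$ uses it with probability at most $T\kappa^{1-\Delta}$, and otherwise coincides with the run on program $\omega$. ∎

**Corollary 2.** Let a graph have $n$ vertices, treewidth at most $t$, and pathwidth $p\ge2$, and let $\kappa\ge n^4$ be an integer. For some acyclic orientation, every simulation-only algorithm that is coarsely correct on the $\kappa$-stable programs needs at least $\frac16\kappa^{(p-1)/(2t+2)}$ calls.

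*Proof.* By Lemma 1(3), the graph contains a subdivision of $T_h$ with $h\ge(p-1)/(t+1)$. List its vertices in breadth-first order, followed by the other vertices, and direct every edge forward. Apply Theorem 4, using $\ell+1\le n$ and $\kappa/n^2\ge\sqrt\kappa$. ∎

## 7 The Complexity of Simulation-Only Inference

We now state the characterization, and then return to trees.

### 7.1 The Dichotomy

**Theorem 5.** Let $\mathcal G$ be any class of finite undirected graphs. Consider all stable programs whose underlying graph belongs to $\mathcal G$. The following are equivalent.

1. $\mathcal G$ has bounded cutwidth.
2. Some simulation-only algorithm is $\varepsilon$-accurate on these programs in time polynomial in $n$, $\kappa$, and $1/\varepsilon$.
3. Some simulation-only algorithm is coarsely correct on these programs with a number of calls polynomial in $n$ and $\kappa$, and unlimited other computation.

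When they hold, Algorithm 2 satisfies statement 2.

*Proof.* Bounded cutwidth implies bounded degree, treewidth, and pathwidth by Lemma 1(1). So statement 1 implies statement 2 by Theorem 3. Statement 2 implies statement 3 by taking $\varepsilon=1/9$.

Suppose statement 3 holds with at most $(2n\kappa)^C$ calls. Fix a graph in $\mathcal G$ and let $\kappa\to\infty$. Any star or subdivided binary tree in the graph can be directed away from its root within an acyclic orientation, as in Corollary 2. By Theorem 4, the graph has degree at most $C+1$ and contains no subdivision of $T_h$ with $h>C$. Lemma 1(2) then bounds its pathwidth in terms of $C$, and Lemma 1(1) bounds its cutwidth. ∎

### 7.2 Trees

Let $G$ be a tree directed away from its root, with at most two children per vertex. Its *Strahler number* $s$ is the largest $h$ such that it contains a subdivision of $T_h$ directed away from the root of $T_h$.

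**Corollary 3.** Traverse $G$ depth-first, visiting the subtree of smaller Strahler number first. For $\kappa$-stable programs, the BPF in this order is $\varepsilon$-accurate with $O(n^2\kappa^{s+6}/\varepsilon^2)$ calls.

If $s\ge1$, every coarsely correct simulation-only algorithm needs at least $\frac16(\kappa/n^2)^s$ calls for integer $\kappa\ge2n^2$. For $G=T_s$, it needs at least $\frac16(\kappa/4)^s$ calls for every integer $\kappa\ge8$.

*Proof.* At most $s+1$ edges are pending during the traversal of a subtree of Strahler number $s$, counting the edge that enters it. This follows by induction: at a vertex with two children, the first subtree has Strahler number at most $s-1$, and one additional edge waits while it is traversed.

Apply Theorem 1(1), whose proof uses $\Delta$ only as a bound on the number of children, here 2. The lower bounds are instances of Theorem 4(1). ∎

On each fixed tree, the BPF thus attains the optimal exponent of $\kappa$ up to an additive constant. On complete binary trees, the lower bound equals $\frac16((n+1)/2)^{\log_2\kappa-2}$. So no algorithm has cost $g(\kappa)\,n^{O(1)}$, for any function $g$.

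### 7.3 Comparison with Density-Based Inference

The lower bound for trees is caused by the lack of densities. Suppose we can sample from a probability measure $\nu_v$ and evaluate a density $q_v(a,x)$ of $Q_v(a,\cdot)$ with respect to it, where $\sup q_v\le\kappa^2\inf q_v$. Such measures exist by (S1).

Draw $R$ points from each $\nu_v$, and let $\hat Z$ be the average of $g=\prod_vq_v$ over the resulting grid. This is the known product-form estimator [11, 12]. It is unbiased. Changing one coordinate changes $g$ by a factor of at most $\kappa^{2\Delta+2}$. Group pairs of grid points by the set $I$ of coordinates in which they use the same draw. This gives
$$\mathbb E[\hat Z^2]\le\sum_IR^{-|I|}\,\mathbb E\big[\mathbb E[g\mid x_I]^2\big]\le Z^2\big(1+\kappa^{2\Delta+2}/R\big)^n .$$

Variable elimination computes $\hat Z$ in time $n^{O(1)}R^{t+1}$. With densities, bounded degree and bounded treewidth therefore suffice for estimating the evidence at polynomial cost. With simulators alone, bounded pathwidth is required.

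## 8 Related Work

The starting point of this paper is Lundén et al. [16]. Later work by Lundén et al. [17] finds aligned resampling locations statically and evaluates them experimentally. Boreale and Collodi [3] prove consistency of particle filters for programs with unbounded loops. Peterseim and Lopuhaä-Zwakenberg [20] obtain tractable inference for discrete programs under treewidth conditions, using the program text.

Chandrasekaran et al. [5] show, under complexity-theoretic and graph-theoretic hypotheses, that inference with explicit potentials requires bounded treewidth. Theorem 5 is a counterpart for simulators. Dagum and Luby [8] use ratio bounds related to (S1) for explicitly given Bayesian networks.

Several ingredients of Algorithm 2 are known.

- Sinclair and Jerrum [25] showed that crude estimates for subproblems can be turned into accurate ones. Rohatgi et al. [22] and Golowich et al. [9] develop this principle for backtracking and for SMC with a supplied value function. The latter also prove a lower bound of nearly logarithmic order for particle methods without look-ahead.
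- Pilot simulations are a classical form of look-ahead [13]. Nested SMC is due to Naesseth et al. [19].
- Lindsten et al. [14] obtain look-ahead for graphical models from deterministic approximations that use explicit factors. Approximation by deleting edges is studied by Choi and Darwiche [6].
- The effect of variable order and tree structure on SMC is considered in [18] and [15].

To our knowledge, the depth bounds of Section 5.2, the lower bound for trees in Theorem 4, and the resulting characterization are new.

The proof of Lemma 7 uses the three-subgraph argument for pathwidth that also underlies Groenland et al. [10], and a standard packing and covering argument for tree decompositions. The traversal in Corollary 3 is the top-down analogue of Sethi–Ullman register allocation [24]. We recall that the supplement to Ronquist et al. [23] recommends visiting the shorter subtree first, on empirical grounds.

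## 9 Conclusions

For stable programs with a fixed dependency graph, simulation-only inference is polynomial exactly on graph classes of bounded cutwidth. Resample placement alone can be exponentially slow on such classes, whereas SMC with recursive look-ahead is polynomial on all of them. For bounded degree and treewidth it is quasi-polynomial, and its exponent has the optimal order for large $\kappa$.

These are worst-case results. The constants in the exponent of Theorem 3 are large, and we make no claim about practical running times. The characterization also ranges over all edge directions, and some orientations of a hard graph may be easy. Classifying individual orientations, and allowing the dependency graph itself to be random, remain open.

## A Proofs

### A.1 The Moments of Algorithm 1

*Proof of Lemma 3.* Let $f_i^\varphi(x_{1:i})$ be the integral of $\varphi$ against the kernels of $v_{i+1},\dots,v_N$. Let $\hat Z_i$ be the estimate after the $i$th correction, and let $\eta_i$ be the normalized weighted empirical measure at that time. Define
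$$\Gamma_i=\hat Z_i\,\eta_i(f_i^\varphi/\psi_i),$$
with $\Gamma_i=0$ once the estimate is zero. Then $\Gamma_0=\gamma(\varphi)$ and $\mathbb E\Gamma_N=\mathbb E[\hat Z\varphi(\hat X)]$.

Condition on the history up to correction $i-1$. The factor $\psi_i$ in the new weight cancels against the denominator in $\Gamma_i$. So $\Gamma_i$ is the average of $J$ independent copies of
$$Y=\hat Z_{i-1}\,w\,f_i^\varphi(x_{1:i})/\psi_{i-1},$$
where $(x_{1:i-1},\psi_{i-1})$ is drawn from $\eta_{i-1}$ and $(x_i,w)$ comes from a call to $v_i$. The conditional mean of $Y$ is $\Gamma_{i-1}$. This proves the first claim.

Now take $\varphi=1$. By Lemma 2, changing $x_i$ alone changes $f_i$ by a factor of at most $\kappa^\Delta$. Together with (S2), this gives
$$\mathbb E[w^2f_i^2\mid x_{1:i-1}]\le\kappa\Big(\mathbb E[w\mid x_{1:i-1}]\,\sup_{x_i}f_i\Big)^2\le\kappa^{2\Delta+1}f_{i-1}^2 .$$

For $u=f_{i-1}/\psi_{i-1}$, the hypothesis implies $u\le A\,\eta_{i-1}(u)$, and hence $\eta_{i-1}(u^2)\le A\,\eta_{i-1}(u)^2$. The conditional second moment of $Y$ is thus at most $A\kappa^{2\Delta+1}\Gamma_{i-1}^2$. It follows that
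$$\mathbb E\Gamma_i^2\le\big(1+A\kappa^{2\Delta+1}/J\big)\,\mathbb E\Gamma_{i-1}^2 .$$
Iterating from $\Gamma_0=Z$ to $\Gamma_N=\hat Z$ completes the proof. ∎

### A.2 An Evaluation Order with Few Intervals

*Proof of Lemma 5.* We count each vertex among its own ancestors. A vertex set $A$ is a *cone* if it has a vertex, its *apex*, to which every vertex of $A$ has a directed path in $H[A]$. A *cluster* is a vertex set that induces a connected graph or lies in one block.

**Claim.** Let $A$ be a cone such that at most $j$ edges of $H[A]$ cross each gap. Then $H[A]$ has a topological order in which every prefix is a union of at most $2j+1$ clusters.

We prove the claim by induction on $j$. If $j=0$, then $A$ lies in one block, because it is connected. Any topological order works.

Let $j\ge1$. Choose two directed paths in $H[A]$ to the apex, one starting in the leftmost block that meets $A$ and one in the rightmost. Together they cross every gap between those blocks. List their vertices as $z_1,\dots,z_q$, in an order inherited from a topological order of $H[A]$.

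Let $A_i$ be the set of ancestors of $z_1,\dots,z_i$ in $H[A]$, with $A_0=\emptyset$. Then $A_q=A$. Put $D_i=A_i\setminus A_{i-1}$. These sets have three properties.

- $D_i$ is a cone with apex $z_i$. Indeed, a path to $z_i$ that meets $A_{i-1}$ also starts in $A_{i-1}$.
- $D_i$ contains no vertex of the two paths other than $z_i$. So $H[D_i]$ contains none of their edges, and has at most $j-1$ edges across each gap.
- $A_i$ is a union of at most two connected sets. Indeed, $z_1,\dots,z_i$ form an initial segment of each path, and the ancestors of a nonempty initial segment are connected.

Order each $D_i$ by induction and concatenate. The result is topological, because each $A_i$ is closed under taking ancestors in $H[A]$. Every prefix consists of some $A_{i-1}$ and a prefix of $D_i$. It is therefore a union of at most $2+(2j-1)$ clusters. This proves the claim.

Now list all vertices of $H$ as $u_1,u_2,\dots$, block by block from left to right. Let $U_i$ be the set of ancestors of $u_1,\dots,u_i$ in $H$. Each difference $U_i\setminus U_{i-1}$ is empty or a cone with apex $u_i$. Order these differences by the claim and concatenate. Every prefix $P$ is then the union of some $U_i$ and at most $2c+1$ clusters.

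Each cluster spans an interval. Every gap inside that interval is crossed by an edge with both ends in $P$, and hence by at most $c-1$ edges of $H-P$.

If $U_i$ is nonempty, cover it by the interval from the first block to the last block that it meets. Consider a gap inside this interval.

- If $u_i$ lies to the right of the gap, all vertices to the left belong to $P$. No edge of $H-P$ crosses the gap.
- Otherwise, $u_1,\dots,u_i$ all lie to the left. Some vertex of $U_i$ lies to the right, and has a directed path within $U_i$ to one of them. So an edge with both ends in $P$ crosses the gap.

This gives at most $2c+2$ intervals with the required property. The construction partitions the vertices recursively and uses only reachability computations, so it takes polynomial time. ∎

### A.3 Reducing the Pathwidth

*Proof of Lemma 7.* Put $k=t+1$. Call a vertex set *heavy* if it induces a connected graph of pathwidth $p$.

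Start with any nonempty family of disjoint heavy sets, for instance $\{V(H)\}$. Since $H$ is connected, we can extend the family to a partition of $V(H)$ into heavy sets, by repeatedly adding an unassigned vertex to an adjacent set. We call these sets *parts*.

*Step 1: the parts form a path.* Fix a path decomposition of $H$ of width $p$. Restricting its bags to a part gives a path decomposition of that part, which must have width $p$. So each part contains an entire bag.

Take three parts, and one such bag for each. The middle bag separates the other two bags in $H$. Hence, among any three parts, one meets every path between the other two.

Now contract each part to a vertex. The resulting simple graph is connected. It has no vertex of degree at least three, since three of its neighbours would violate the property just shown. It has no cycle, since three vertices on the cycle would violate it too. It is therefore a path. Number the parts $A_1,\dots,A_L$ along this path.

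*Step 2: any $k+1$ consecutive parts contain a small cut.* Let $W$ be the graph induced by $A_{i+1},\dots,A_{i+k+1}$. Suppose it has $k+1$ vertex-disjoint paths from the first of these parts to the last. Each such path meets all $k+1$ parts.

Consider all unions of one of these paths with one of these parts. They are connected and intersect pairwise. By the Helly property of subtrees of a tree, some bag of an optimal tree decomposition of $H$ meets all of them. But a bag has at most $k$ vertices, so it misses some path and some part. This is a contradiction.

By Menger's theorem, a set $X$ of at most $k$ vertices meets every path in $W$ from $A_{i+1}$ to $A_{i+k+1}$. Let $Y$ consist of $A_1\cup\dots\cup A_{i+1}$ and all vertices reachable from $A_{i+1}\setminus X$ in $W-X$. Then
$$A_1\cup\dots\cup A_{i+1}\ \subseteq\ Y\ \subseteq\ A_1\cup\dots\cup A_{i+k}.$$
Every edge between $Y$ and its complement lies in $W$ and has an end in $X$. So there are at most $k\Delta$ such edges.

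*Step 3: the blocks.* Apply Step 2 for $i=0,\,k+1,\,2(k+1),\dots$, as long as $i+k+1\le L$. This gives nested sets $Y_1\subseteq\dots\subseteq Y_q$. Take the blocks
$$Y_1,\quad Y_2\setminus Y_1,\quad\dots,\quad V(H)\setminus Y_q,$$
or the single block $V(H)$ if $L\le k$. The load is at most $k\Delta$. By the inclusions in Step 2, each block lies within at most $2k$ consecutive parts.

*Step 4: hitting the heavy subsets of a block.* Root an optimal tree decomposition of $H$. For a node $x$, let $V_x$ be the union of the bags at or below $x$.

For a block $B$, start with $U=B$. While $U$ contains a heavy set, choose a lowest node $x$ such that $U\cap V_x$ contains one. Record that heavy set and the bag of $x$, and remove $V_x$ from $U$.

At each iteration, every heavy subset of $U$ that meets $V_x$ also meets the bag of $x$. Otherwise, being connected, it would lie in $V_y$ for a child $y$ of $x$, contrary to the choice of $x$. Every heavy subset of $B$ eventually loses a vertex, and at the first such iteration it meets the recorded bag. The recorded heavy sets are pairwise disjoint.

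If some block yields more than $2k$ heavy sets, replace the at most $2k$ parts meeting that block by these sets. This gives a strictly larger family of disjoint heavy sets, and we start again with it. There can be at most $|V(H)|$ such restarts.

When no restart is needed, each block has at most $2k$ recorded bags, with at most $2k^2$ vertices in total. Deleting these vertices from the block leaves no heavy subset. Every remaining component therefore has pathwidth at most $p-1$.

Finally, a set contains a heavy subset exactly when one of its components has pathwidth $p$. For fixed $t$, this can be tested in polynomial time by Lemma 1(4). The sets $X$ are found by maximum flow. So the whole construction takes polynomial time. ∎
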